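# Balancing Profits and Costs on Trees: A Short Proof of the FPTAS

Claude

*Autonomous unpublished manuscript*

A rooted tree has positive costs on its edges and positive integer profits on its $n$ nonroot vertices. We look for subtrees that contain the root, cost little and collect much profit. Coene, Filippi, Spieksma, and Stevanato proved that, for $0<\epsilon\le 1$, the efficient set of this problem can be $\epsilon$-approximated in $O(n^2(1/\epsilon)\log P_{\rm tot})$ time, where $P_{\rm tot}$ is the total profit. We give a short, self-contained proof of this result by means of a simpler algorithm. Once the vertices are numbered in postorder, the feasible subtrees obey the recursion of the ordinary knapsack problem with one index changed. We run this recursion on trimmed lists of solutions, and a single induction proves the guarantee. The argument also gives an exact pseudopolynomial algorithm, a strongly polynomial time bound, and an approximation scheme for tours under Kalmanson distances.

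**Keywords:** multiobjective combinatorial optimization; trees; approximation scheme; knapsack problem; Kalmanson conditions

## 1. INTRODUCTION

This article concerns a problem with two conflicting objectives. In a rooted tree, we choose a subtree containing the root; we pay for its edges and earn the profits of its vertices. The task is to describe the best trade-offs between the two amounts. The problem is equivalent to the traveling salesman problem with profits on a tree, since a shortest closed walk through a subtree uses each of its edges twice.

Coene et al. [3] call this problem SubtreeE. They show that it contains the knapsack problem, and their main result [3, Theorem 4] is a fully polynomial time approximation scheme (FPTAS) with running time $O(n^2(1/\epsilon)\log P_{\rm tot})$. Their proof, the only published one that we know of, combines the left–right dynamic program of Johnson and Niemi [9] with the geometric profit grid of Erlebach et al. [6]. It sets up an ordered family of $2n+1$ subtrees, a three-index table with two recurrences, and a rounded copy of that table. The two tables are then compared in an induction with two base cases and three inductive cases.

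General methods offer other routes. One can approximate an efficient set by repeated calls to an auxiliary single-objective routine [7, 13], or recast a dynamic program as a path problem and use grid-based labeling as in [14]. These routes require both a reduction and the analysis of the routine that is called.

Two choices make our proof shorter. First, we decide on a vertex *after* its descendants. A state is then a single integer, and one recurrence suffices. Second, we store actual solutions with their true costs and profits, and approximate only by discarding some of them. Hence there is no grid, no rounded profit, and no exact table to compare with. The theorem in [3] is phrased in terms of its authors' algorithm; we prove the same guarantee and the same time bound for a different algorithm.

The ingredients are classical. Depth-first dynamic programs for the tree knapsack problem are due to Johnson and Niemi [9] and Cho and Shaw [2]. The postorder form used here is folklore in programming contests, and it can be obtained by unrolling the recursive procedure of Kumabe et al. [11, Example 2]. Merging lists of cost–profit pairs goes back to Nemhauser and Ullmann [12], and thinning the states of a dynamic program to Ibarra and Kim [8]. Our scan and its analysis are modeled on the treatment of subset sum in Cormen et al. [4, Section 35.5]. Bazgan et al. [1] use approximate dominance in a similar way for multiobjective knapsack problems. What we contribute is the combination, which yields:

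- a proof of the main result of [3] that relies on no cited theorem;
- the exact $O(nP_{\rm tot})$ bound of [3] and an $O(n^3/\epsilon)$ bound for the FPTAS, both from the same algorithm;
- a proof of the FPTAS for Kalmanson matrices, which is announced without proof in [3].

Section 2 fixes the notation. The complete proof of the main result occupies Sections 3.1 and 3.2. Sections 3.3 and 4 contain the by-products, and Section 5 concludes.

## 2. PROBLEM DEFINITION

Let $T$ be a tree with root $0$ and further vertices $1,\dots,n$. Each vertex $i\ge1$ has a positive integer profit $p_i$, and the edge from $i$ to its parent has cost $c_i>0$. The root has no profit. Integrality of the profits is implicit in [3], where tables are indexed by profit. We write $P_{\rm tot}=\sum_i p_i$ and exclude the trivial case $P_{\rm tot}=1$.

A *feasible subtree* is a subtree containing the root. We identify it with its set of nonroot vertices. For any $S\subseteq\{1,\dots,n\}$, put
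$$c(S)=\sum_{i\in S}c_i,\qquad p(S)=\sum_{i\in S}p_i .$$
A feasible subtree $S$ is *Pareto optimal* if no feasible subtree is at least as good in both objectives and better in one. The pair $(c(S),p(S))$ is then an *efficient point*.

**SubtreeE.** Determine the efficient points, together with one Pareto optimal subtree for each.

A set of points is an *$\epsilon$-approximation* of the efficient set if, for each efficient point $(\gamma^\star,\pi^\star)$, it contains a point $(\gamma,\pi)$ with $\gamma\le(1+\epsilon)\gamma^\star$ and $\pi\ge\pi^\star/(1+\epsilon)$. As usual we take $0<\epsilon\le1$; the output for $\epsilon=1$ also serves for all larger values.

For $0<\alpha\le1$, we say that $R$ *$\alpha$-covers* $S$ if
$$c(R)\le c(S)\quad\text{and}\quad p(R)\ge\alpha\,p(S).$$
Thus it suffices to find a list of feasible subtrees such that every feasible subtree is $1/(1+\epsilon)$-covered by one of them.

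As in [3], arithmetic operations and comparisons take unit time. For rational data, all numbers that we compute have polynomial length.

## 3. PROBLEM SUBTREEE

### 3.1. A Recursion for the Feasible Subtrees

Number the nonroot vertices in postorder, that is, in the order in which a depth-first search finishes them. Let $a(i)<i$ be the number of vertices already finished when the search first reaches $i$. Then $i$ and its descendants are exactly the vertices $a(i)+1,\dots,i$. The numbering and all values $a(i)$ are found in $O(n)$ time.

Write $[i]=\{1,\dots,i\}$. Let $\mathcal F_i$ be the family of sets $S\subseteq[i]$ satisfying the following condition: *if a vertex of $S$ has its parent in $[i]$, then that parent is in $S$.* So $\mathcal F_0=\{\emptyset\}$, and $\mathcal F_n$ is the family of feasible subtrees. For a family or list $\mathcal L$ of subsets of $[i-1]$, let $\mathcal L+i$ be the result of adding $i$ to each member.

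**Lemma 1.** *For $i=1,\dots,n$,*
$$\mathcal F_i=\mathcal F_{a(i)}\cup(\mathcal F_{i-1}+i).\tag{1}$$

**Proof.** Let $S\subseteq[i]$, and suppose first that $i\in S$. The condition holds for the children of $i$, and it asks nothing of $i$, whose parent is outside $[i]$. Hence $S\in\mathcal F_i$ if and only if $S\setminus\{i\}\in\mathcal F_{i-1}$.

Now suppose that $i\notin S$. If $S\in\mathcal F_i$, then $S$ contains no descendant of $i$, so $S\subseteq[a(i)]$ and $S\in\mathcal F_{a(i)}$. Conversely, $\mathcal F_{a(i)}\subseteq\mathcal F_i$, because a vertex of $[a(i)]$ is not a descendant of $i$ and so has no parent among $a(i)+1,\dots,i$. ∎

On a star rooted at its center we have $a(i)=i-1$, and (1) is the familiar knapsack recursion.

### 3.2. An FPTAS for SubtreeE

Fix $0\le\delta<1$ and put $\rho=1-\delta$. Given a nonempty list $\mathcal M$ of sets in order of nondecreasing cost, we obtain the sublist $\mathrm{Trim}(\mathcal M)$ in one scan:

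> Keep the first set. Keep each later set $S$ if and only if $\rho\,p(S)>p(R)$, where $R$ is the set most recently kept.

**Lemma 2.**

a. *Every member of $\mathcal M$ is $\rho$-covered by a member of $\mathrm{Trim}(\mathcal M)$.*

b. *If $\delta>0$, then $\mathrm{Trim}(\mathcal M)$ has at most $2+(1/\delta)\ln P_{\rm tot}$ members.*

**Proof.** A kept set covers itself, and a discarded set is $\rho$-covered by the set last kept before it. This proves (a).

Let $\pi_1,\dots,\pi_m$ be the profits of the kept sets, with $m\ge2$. We have $0\le\pi_k<\rho\,\pi_{k+1}$ for all $k<m$. In particular $\pi_2$ is a positive integer, so
$$1\le\pi_2\le\rho^{m-2}\pi_m\le e^{-\delta(m-2)}P_{\rm tot}.$$
Taking logarithms gives (b). ∎

The algorithm evaluates (1) and trims after each step. Here $\mathrm{Merge}$ combines two lists sorted by cost into one.

**Algorithm Postorder-Trim**

1. (Initialization) Let $\mathcal L_0$ consist of the empty set.
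2. (Recursion) For $i=1,\dots,n$, set
$$\mathcal L_i=\mathrm{Trim}\big(\mathrm{Merge}(\mathcal L_{a(i)},\ \mathcal L_{i-1}+i)\big).$$
3. (Output) Return $\mathcal L_n$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $\delta=\epsilon/(2n)$. In $O(n^2(1/\epsilon)\log P_{\rm tot})$ time, Algorithm Postorder-Trim returns a list of feasible subtrees such that every feasible subtree is $1/(1+\epsilon)$-covered by one of them. In particular, it is an FPTAS for SubtreeE.*

**Proof.** By (1) and induction, all members of $\mathcal L_i$ belong to $\mathcal F_i$. Hence the output is feasible.

**Claim 1.** *For $0\le i\le n$, every $S\in\mathcal F_i$ is $\rho^i$-covered by a member of $\mathcal L_i$.*

This is clear for $i=0$. Let $i\ge1$. By induction, $\mathcal L_{a(i)}$ and $\mathcal L_{i-1}$ contain $\rho^{i-1}$-covers of all members of $\mathcal F_{a(i)}$ and $\mathcal F_{i-1}$, respectively. Adding $i$ to two subsets of $[i-1]$ preserves a cover, since $p_i\ge\rho^{i-1}p_i$. So, by (1), the merged list contains a $\rho^{i-1}$-cover of $S$. By Lemma 2(a), trimming loses at most one more factor $\rho$. This proves the claim.

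The guarantee follows from the case $i=n$ and Bernoulli's inequality:
$$\rho^n\ge1-n\delta=1-\frac\epsilon2\ge\frac1{1+\epsilon}.$$

For the running time, store each nonempty set as its cost, its profit, its largest vertex, and a pointer to the set from which it was formed. Adding a vertex then takes constant time, and it preserves the order by cost. If all lists $\mathcal L_i$ have length at most $m$, each of the $n$ steps takes $O(m)$ time, and writing out all final subtrees takes $O(nm)$ time. By Lemma 2(b), we may take $m=O(n(1/\epsilon)\log P_{\rm tot})$. ∎

Notice that there is no error in the cost. Such approximations are called *one-exact* in [7]; the analysis in [3] also incurs error only in the profit.

### 3.3. Some Consequences

Claim 1 and the $O(nm)$ time bound hold for every $\delta\in[0,1)$. Choosing $\delta=0$ recovers [3, Theorem 3] and the results of [3, Section 4.4.1].

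**Corollary 1.** *SubtreeE can be solved exactly in $O(nP_{\rm tot})$ time. If all profits are equal or all costs are equal, it can be solved in $O(n^2)$ time.*

**Proof.** Take $\delta=0$, and let Merge put the more profitable set first when two costs are equal. Then cost and profit both increase strictly along each $\mathcal L_i$, so no member of $\mathcal L_n$ dominates another. By Claim 1, every feasible subtree is $1$-covered by a member of $\mathcal L_n$. Therefore $\mathcal L_n$ consists of exactly one Pareto optimal subtree for each efficient point. Each list has at most $P_{\rm tot}+1$ members, and at most $n+1$ if all profits or all costs are equal. ∎

A folklore observation on subset sums gives a second bound for the FPTAS, which does not depend on the size of the profits.

**Corollary 2.** *With $0<\epsilon\le1$ and $\delta=\epsilon/(2n)$, Algorithm Postorder-Trim also runs in $O(n^3/\epsilon)$ time.*

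**Proof.** Let $q_1\le\dots\le q_n$ be the sorted profits, and put $Q_k=q_1+\dots+q_k$, with $Q_0=0$. For a nonempty set $S$, choose $k$ with $Q_{k-1}<p(S)\le Q_k$. Then $S$ is not contained in the set of the $k-1$ least profitable vertices, so $p(S)\ge q_k$. Hence $2p(S)>Q_{k-1}+q_k=Q_k$.

All positive profits of sets therefore lie in the $n$ intervals $(Q_k/2,Q_k]$. As in Lemma 2(b), a trimmed list has at most $1+(\ln2)/\delta$ profits in each interval. So we may take $m=O(n^2/\epsilon)$. ∎

## 4. AN EXTENSION TO KALMANSON MATRICES

Consider now a complete graph on $\{0,1,\dots,n\}$, with profits as before and symmetric nonnegative distances satisfying the Kalmanson conditions
$$\max\{c_{ij}+c_{kl},\ c_{il}+c_{jk}\}\le c_{ik}+c_{jl}\qquad(0\le i<j<k<l\le n).$$
A feasible solution is a tour through vertex $0$ and any subset of the other vertices. Its cost is its length, and its profit is that of the vertices visited. Following [3], we call the problem of finding the efficient points KE.

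We use one known fact: under these conditions, visiting the vertices in order of index gives a shortest Hamiltonian tour [10]; see also [5]. The conditions pass to every vertex subset, so we need only consider tours that visit their vertices in increasing order. As in [3], add a copy $n+1$ of vertex $0$, with $p_{n+1}=0$ and $c_{0,n+1}=0$. These tours then become the increasing paths from $0$ to $n+1$.

**Theorem 2.** *For $0<\epsilon\le1$ and vertices numbered so that the Kalmanson conditions hold, KE has an FPTAS with running time $O(n^3(1/\epsilon)\log P_{\rm tot})$.*

**Proof.** Put $\delta=\epsilon/(2n+2)$. Lemma 2 applies unchanged to lists of paths. Let $\mathcal L_0$ consist of the trivial path at $0$. For $j=1,\dots,n+1$, start with $\mathcal L_j$ empty and perform, for $i=0,\dots,j-1$ in this order,
$$\mathcal L_j\leftarrow\mathrm{Trim}\big(\mathrm{Merge}(\mathcal L_j,\ \mathcal L_i+j)\big).$$
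Here $\mathcal L_i+j$ is obtained by appending the arc $(i,j)$ to each path.

We show by induction that every increasing path from $0$ to $j$ is $\rho^j$-covered by a member of the final list $\mathcal L_j$. Let $(i,j)$ be its last arc. By induction, the path has a $\rho^i$-cover in $\mathcal L_i+j$. From the moment this list is merged in, Trim is applied $j-i$ times in the construction of $\mathcal L_j$. By Lemma 2(a), a $\rho^j$-cover remains.

Since $\rho^{n+1}\ge1-\epsilon/2\ge1/(1+\epsilon)$, the list $\mathcal L_{n+1}$ is the required approximation. There are $O(n^2)$ merges, and by Lemma 2(b) each takes $O(n(1/\epsilon)\log P_{\rm tot})$ time. ∎

## 5. CONCLUSIONS

The FPTAS of Coene et al. for SubtreeE follows from one identity between families of sets, one scan of a sorted list, and one induction. In postorder, the tree affects the knapsack recursion only through the index $a(i)$, so the elementary trimming argument for subset sum carries over directly. Table 1 collects the bounds proved here.

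**TABLE 1.** Running times for positive integer profits and $0<\epsilon\le1$.

| Problem | Guarantee | Time |
|---|---|---|
| SubtreeE | exact | $O(nP_{\rm tot})$ |
| SubtreeE | $\epsilon$-approximation | $O(n^2(1/\epsilon)\min\{n,\log P_{\rm tot}\})$ |
| KE, Kalmanson order given | $\epsilon$-approximation | $O(n^3(1/\epsilon)\log P_{\rm tot})$ |
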